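# All or Nothing in Optimal Randomized Smoothing: A Phase Transition in the Rate of Input Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal randomized smoothing tailors the noise to the base classifier and lets it vary with the input, at a rate $K$ measured in total variation. We ask how smooth this can make an arbitrary classifier on $\mathbb R^d$ when the noise has norm at most $r$. The answer has a phase transition at $Kr=d^{1/2-o(1)}$. Below it, tailoring is asymptotically useless in the worst case: for a single base classifier, every scheme has Euclidean Lipschitz constant at least $(1-o(1))\sqrt{d/2\pi}/r$, which fixed uniform noise already attains. Once $Kr\ge 8\sqrt d$, every classifier can be made $2/r$-Lipschitz. As $K\to\infty$, the constant $(1-1/n)/r$ is approached for $n$ classes in every norm, and this is sharp. The transition also occurs for every $\ell_p$-norm with $p\ge2$.

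## 1. Introduction

Small perturbations of an input can change the prediction of a neural network (Szegedy et al., 2014). Randomized smoothing protects against them by averaging the classifier over random noise (Cohen et al., 2019). The average is Lipschitz continuous (Salman et al., 2019), so a confident prediction comes with a certified radius. In high dimensions this is expensive: conventional noise of norm $r$ gives a Lipschitz constant of order $\sqrt d/r$.

Several works show that dimensional losses are unavoidable when the guarantee must hold for all base classifiers at once. Blum et al. (2020) and Kumar et al. (2020) treat fixed noise, and Yang et al. (2020) allow the distribution to vary arbitrarily with the input. Súkeník et al. (2022) and Jeong et al. (2021) show that such guarantees deteriorate when the noise scale varies. In these arguments, the bad classifier is chosen *after* the noise. They therefore do not constrain noise that is designed for a known classifier. Ettedgui et al. (2022) make a related point, showing that more information about the classifier improves the certificate for a given noise.

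Noise adapted to the classifier or the data has been proposed repeatedly (Alfarra et al., 2020; Anderson & Sojoudi, 2022; Niazi et al., 2026). Anderson, Pfrommer, and Sojoudi (2022), whose framework we use, optimize over all maps from inputs to noise distributions that are $K$-Lipschitz in total variation. They prove that smoothing an $L$-Lipschitz classifier in this way gives an $(L+K)$-Lipschitz one. They then constrain the Lipschitz constant of the smoothed classifier directly, and prove strong duality for the resulting subproblems under a feasibility assumption.

Their bound treats $K$ as a cost. We treat it as a resource, and ask how small a Lipschitz constant it can buy. We show that it buys asymptotically nothing until $Kr$ is almost $\sqrt d$, and that a constant multiple of $\sqrt d$ removes the dimension entirely. In our lower bound the classifier is fixed *first*, and the scheme may use full knowledge of it and unlimited computation. To our knowledge, it is the first dimensional lower bound for randomized smoothing with this order of quantifiers.

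### 1.1. Preliminaries

Let $d,n\ge2$. We write $\|\cdot\|$ for a general norm, $|\cdot|$ for the Euclidean norm, $B_k(t)$ for the closed centered Euclidean ball of radius $t$ in $\mathbb R^k$, and $S^{k-1}$ for the unit sphere. The probability simplex in $\mathbb R^n$ is $\Delta_n$. The set $\mathcal P(X)$ of Borel probability measures on $X$ carries the total variation norm, so mutually singular measures are at distance $2$. The pseudoinverse of a matrix $A$ is $A^+$. Constants in $O(\cdot)$ are absolute, as is $c>0$, whose value may change between statements.

For a real function $h$ on a subset of Euclidean space, let
$$\omega(h,s)=\sup\{h(x)-h(x'):|x-x'|\le s\}.$$
With $\Phi$ the standard normal distribution function, put $\Psi(s)=2\Phi(s/2)-1$ for $s\ge0$. The function $\Psi$ is concave and $1$-Lipschitz, with $\Psi(0)=0$ and $\Psi\le1$. Hence
$$\Psi(\lambda s)\ge\Psi(s)-(1-\lambda)\qquad(0\le\lambda\le1).\tag{1}$$

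The appendices contain all proofs.

## 2. Problem Formulation

A *base classifier* is a Borel map $g:\mathbb R^d\to\Delta_n$. Fix $r>0$ and let $X=\{\epsilon:\|\epsilon\|\le r\}$. A *scheme* is a map $\mu:\mathbb R^d\to\mathcal P(X)$, and the smoothed classifier is
$$g^\mu(x)=E_{\epsilon\sim\mu(x)}\,g(x+\epsilon).$$
If every $g_i^\mu$ is $C$-Lipschitz and $y,y'$ are the top two classes at $x$, then the prediction is unchanged at all distances less than $(g^\mu_y(x)-g^\mu_{y'}(x))/(2C)$.

### 2.1. Fixed Noise

A probability measure on the unit ball of $\|\cdot\|$ has *shift constant* $\kappa$ if translating it by any $v$ moves it by at most $\kappa\|v\|$ in total variation. Dilating such a measure by $r$ gives a constant scheme with $\operatorname{Lip}(g_i^\mu)\le\kappa/(2r)$ for every $g$. The following examples are standard.

**Lemma 1.** *The uniform measure on $B_d(1)$ has Euclidean shift constant $\sqrt{2(d+1)/\pi}\le\sqrt d$. For $2\le p\le\infty$, some measure on the $\ell_p$ unit ball has $\ell_p$ shift constant $\pi\sqrt d$.*

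### 2.2. Tailored Noise

Let $\mathcal F_K$ be the set of schemes with $\operatorname{Lip}(\mu)\le K$. We study
$$\Lambda(K)=\sup_g\ \inf_{\mu\in\mathcal F_K}\ \max_i\operatorname{Lip}(g_i^\mu).\tag{2}$$
By rescaling, $r\Lambda(K)$ depends on $K$ and $r$ only through $Kr$. For a sufficiently large absolute constant $c_0$ and large $d$, set
$$K_d=\sqrt d\,\exp\left(-c_0\sqrt{\log d\,\log\log d}\right)=d^{1/2-o(1)}.$$

**Theorem 1.** *For the Euclidean norm and any number of classes $n$, the following hold.*

*(a) As $d\to\infty$, uniformly over $0\le Kr\le K_d$,*
$$r\Lambda(K)=(1+o(1))\sqrt{\frac d{2\pi}}.$$

*(b) For every $K\ge0$, we have $r\Lambda(K)\ge c\,\big(d/(1+Kr\sqrt d)\big)^{1/2}$.*

*(c) If $Kr>4\sqrt d$, then*
$$\frac12\le r\Lambda(K)\le\frac{1-1/n}{1-4\sqrt d/(Kr)}.$$

By (b) and (c), a dimension-free constant becomes available when $Kr$ has order $\sqrt d$, and at no smaller order. Part (a) rules out a gradual polynomial trade-off. For example, $Kr=d^{0.49}$ does not even improve the leading constant of fixed uniform noise.

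## 3. Upper-Bounding the Lipschitz Constant

In this section the norm is arbitrary. The noise is obtained by attacking the classifier, with a random objective and a random budget.

Let $u:\mathbb R^d\to\Delta_n$ be continuous. For $w\in\mathbb R^d$, $s\ge0$, and $q\in[0,1]^n$, choose
$$z^\star(w,s,q)\in\operatorname*{arg\,max}_{\|z-w\|\le s}\langle q,u(z)\rangle.$$
A Borel choice exists by the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19).

**Lemma 2.** *Let $\rho>0$, and let $S$ and $Z$ be independent and uniform on $[0,\rho]$ and $[0,1]^n$, respectively. Then each component of $h(w)=E\,u(z^\star(w,S,Z))$ is $(1-1/n)/\rho$-Lipschitz.*

Averaging the maximizers of a random linear objective is the idea behind the Steiner point and the perturbed leader algorithm (Kalai & Vempala, 2005; Sellke, 2020). Steiner-type points are also used for Lipschitz selection, with constants depending on the dimension of the target sets (Fefferman & Shvartsman, 2018). Random radii are a familiar device in Lipschitz extension (Lee & Naor, 2005). Here the combination gives a bound uniform in both $d$ and $n$.

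The attack itself need not be continuous in total variation. We repair this by adding a little noise both before and after it.

**Theorem 2.** *Suppose that some measure on the unit ball has shift constant $\kappa$, and that $Kr>4\kappa$. Then for every base classifier $g$ there is $\mu\in\mathcal F_K$ with*
$$\max_i\operatorname{Lip}(g_i^\mu)\le\frac{1-1/n}{r-4\kappa/K}.$$

Thus, when $Kr\ge8\kappa$, every input is certified up to $r/4$ times its confidence margin. The factor $1-1/n$ cannot be improved in general.

**Proposition 1.** *For every norm and every $K$, we have $r\Lambda(K)\ge1/2$. For the $\ell_\infty$-norm and $n\le2^d$, we have $r\Lambda(K)\ge1-1/n$.*

## 4. Lower-Bounding the Lipschitz Constant

In this section the norm is Euclidean. We identify a function $g:\mathbb R^d\to[0,1]$ with the classifier $(g,1-g,0,\dots,0)$. Our lower bound applies to the whole modulus of continuity.

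**Theorem 3.** *Let $d$ be sufficiently large and let $\sigma=r/\sqrt d$. There is a Lipschitz, infinitely differentiable $g:\mathbb R^d\to[0,1]$ such that every scheme with $\operatorname{Lip}(\mu)\le K_d/r$ satisfies*
$$\omega(g^\mu,s\sigma)\ge\Psi(s)-\frac1{\log d}\qquad\text{for all }s\ge0.$$

Smoothing any classifier with $N(0,\sigma^2I_d)$ gives a modulus of at most $\Psi(s)$ at distance $s\sigma$. On this classifier, then, no slowly varying scheme asymptotically improves on the Gaussian guarantee at any scale. Taking $s=6$ gives two inputs within distance $6r/\sqrt d$ that receive opposite labels, each with confidence above $0.99$. The obstruction is therefore a property of the smoothed classifier, whatever method is used to certify it.

For the proof we normalize $\sigma=1$. A map $\mu:B_k(Q\sqrt k)\to\mathcal P(B_k(\sqrt k))$ is *$Q$-admissible in dimension $k$* if $\operatorname{Lip}(\mu)\le1/Q$. In that case $g^\mu$ has domain $B_k(Q\sqrt k)$.

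### 4.1. Limiting What the Noise Can Know

We first show that slowly varying noise is nearly independent of a random input, as far as Lipschitz tests can tell.

**Lemma 3.** *Let $N\ge5$, and let $\nu:S^{N-1}\to\mathcal P(X)$ be $L$-Lipschitz. Let $f:S^{N-1}\times X\to\mathbb R$ be bounded, Borel, and $1$-Lipschitz in its first argument. Draw $a$ uniformly, draw $\epsilon\sim\nu(a)$, and let $a'$ be an independent uniform point. Then*
$$Ef(a,\epsilon)\le Ef(a',\epsilon)+\frac{2L}{\sqrt N}.$$

The proof combines a classical semigroup covariance bound (Bakry et al., 2014) with averaging over a Gaussian direction, as in the Maurey–Pisier argument (Pisier, 1986).

### 4.2. Hiding a Classifier in a Higher Dimension

We split the input into a *key* $a$ and a *payload* $T(a)\theta$. The classifier uses the key to recover $\theta\in\mathbb R^k$, and then applies a classifier on $\mathbb R^k$. By Lemma 3, the scheme cannot aim its noise at the range of $T(a)$. Only about a fraction $k/d$ of the squared noise norm therefore reaches $\theta$.

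Throughout this subsection, $\delta$ is at most a small absolute constant $\delta_0$, and
$$k\ge\delta^{-6},\qquad Q\ge\delta^{-1},\qquad m:=d/k\ge Q/\delta.\tag{3}$$
Put $N=\lceil\delta^2d\rceil$ and $D=d-N$.

**Lemma 4.** *There is a linear map $T:\mathbb R^N\to\mathbb R^{D\times k}$ such that, for an absolute constant $c_1$ and all $a,v,w$,*
$$(1-c_1\delta)|a||v|\le|T(a)v|\le|a||v|,\tag{4}$$
$$E_{a'\sim S^{N-1}}|T(a')^\top w|\le(1+c_1\delta)|w|/\sqrt m.\tag{5}$$

The main step is to show that the noise reaching $\theta$ is again slowly varying in total variation. This is what allows the construction to be repeated.

**Proposition 2.** *Assume (3). For every Borel $\tilde g:\mathbb R^k\to[0,1]$ there is a Borel $g:\mathbb R^d\to[0,1]$ with the following property. For each $\delta^{-4}m$-admissible $\mu$ in dimension $d$, there is a $Q$-admissible $\tilde\mu$ in dimension $k$ such that*
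$$\omega\big(g^\mu,(1+c\delta)s\big)\ge\omega(\tilde g^{\tilde\mu},s)-c\delta\qquad\text{for all }s\ge0.$$

### 4.3. Iterating the Construction

The iteration starts in a dimension where admissible schemes are almost constant. There it suffices to place half-spaces of all orientations side by side.

**Lemma 5.** *Let $\delta\le\delta_0$, with $1/\delta$ an integer, and let $k=\delta^{-6}$. There is a Borel $g:\mathbb R^k\to\{0,1\}$ such that every $\delta^{-8}$-admissible $\mu$ satisfies $\omega(g^\mu,s)\ge\Psi(s)-O(\delta)$ for all $s\ge0$.*

Each application of Proposition 2 can multiply the dimension by $Q/\delta$ while multiplying $Q$ by only $\delta^{-5}$. After $J$ applications, the dimension is $\delta^{-\Theta(J^2)}$, while $Q=\delta^{-\Theta(J)}$ and the accumulated error is $O(J\delta)$. Taking $\delta$ of order $1/\log^2d$ gives Theorem 3.

## 5. Consequences

The transition extends to the norms for which the curse of dimensionality was first observed.

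**Corollary 1.** *Consider the $\ell_p$-norm with $2\le p\le\infty$. If $Kr\ge8\pi\sqrt d$, then $r\Lambda(K)\le2$. If $d$ is sufficiently large and $Kr\le K_d/\log d$, then*
$$r\Lambda(K)\ge c\sqrt{\frac d{\min\{p,\log d\}}}.$$

We can also compare two feasible sets of Anderson et al. (2022), treating their constant $C$ as a free parameter, as their Appendix C does. Their set $\mathcal F'$ consists of all schemes with $\max_i\operatorname{Lip}(g_i^\mu)\le C$. Their conic inner approximation $\hat{\mathcal F}\subseteq\mathcal F'$ requires, among other conditions, densities $\phi_x$ with $\|\nabla_x\phi_x(\epsilon)\|_*\le C/\operatorname{vol}(X)$.

**Corollary 2.** *In the Euclidean norm, $\mathcal F'$ is nonempty for every base classifier whenever $Cr>1-1/n$. For the classifier of Theorem 3 and large $d$, the set $\hat{\mathcal F}$ is empty whenever $Cr\le K_d$.*

The inner approximation can thus lose a factor of $d^{1/2-o(1)}$ in the attainable Lipschitz constant.

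## 6. Conclusions and Future Work

Tailored, input-dependent noise can remove the dimension from the Lipschitz constant of randomized smoothing. In the worst case it must vary at a rate of order $\sqrt d/r$ to do so, and polynomially slower variation gives no asymptotic gain. These statements concern worst-case classifiers and large $d$, and they do not preclude gains on particular networks. The scheme of Theorem 2 also requires global optimization, so we make no claim of efficiency. Two questions remain open: the behavior of $\Lambda$ in the window $K_d<Kr<\sqrt d$, and the exact Euclidean limit of $r\Lambda(K)$ as $K\to\infty$ for three or more classes.

## A. Supplementary Materials for Sections 2.1 and 3 (Upper Bounds)

**Proof of Lemma 1.** Each line parallel to $v$ meets $B_d(1)\setminus(B_d(1)+v)$ in a set of length at most $|v|$. The total variation distance is therefore at most
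$$2|v|\frac{\operatorname{vol}B_{d-1}(1)}{\operatorname{vol}B_d(1)}=\frac{2|v|\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\le|v|\sqrt{\frac{2(d+1)}\pi},$$
where the inequality follows from log-convexity of $\Gamma$.

For $\ell_p$, let $b=d^{-1/p}$, and take the density $\psi(z)=\prod_i b^{-1}\cos^2(\pi z_i/(2b))$ on $[-b,b]^d$. This cube lies in the unit ball. The Fisher information matrix of $\psi$ is $(\pi/b)^2I_d$, so Cauchy–Schwarz gives $\int|\partial_v\psi|\le\pi|v|/b\le\pi\sqrt d\|v\|_p$. Integrating along the translation proves the claim. □

**Proof of Lemma 2.** Define
$$M(w,s,q)=\max_{\|z-w\|\le s}\langle q,u(z)\rangle,\qquad H_q(w)=\frac1\rho\int_0^\rho M(w,s,q)\,ds.$$
Fix a class $i$. Let $Z^0$ and $Z^1$ be $Z$ with its $i$th coordinate replaced by $0$ and $1$, respectively. The function $M$ is convex in $q$, with subgradient $u(z^\star(w,s,q))$. Integrating over $q_i\in[0,1]$ therefore gives
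$$h_i(w)=E\big[H_{Z^1}(w)-H_{Z^0}(w)\big].\tag{6}$$

Let $\ell=\|w'-w\|$. Inclusion of balls gives $M(w',s,q)\le M(w,s+\ell,q)$. Moreover, $\langle q,u(w)\rangle\le M(w,s,q)\le\max_jq_j$. Hence
$$H_q(w')-H_q(w)\le\frac1\rho\left(\int_\rho^{\rho+\ell}-\int_0^\ell\right)M(w,s,q)\,ds\le\frac\ell\rho\Big(\max_jq_j-\langle q,u(w)\rangle\Big).\tag{7}$$

We have $\max_jZ_j^1=1$ and $E\max_jZ_j^0=1-1/n$. For $y\in\Delta_n$, we also have $E\langle Z^1,y\rangle=(1+y_i)/2$ and $E\langle Z^0,y\rangle=(1-y_i)/2$. Apply (7) to $Z^1$, and apply it to $Z^0$ with $w$ and $w'$ exchanged. By (6),
$$h_i(w')-h_i(w)\le\frac\ell\rho\left(1-\frac1n+\frac{u_i(w')-u_i(w)}2\right).$$
Divide the segment $[w,w']$ into $J$ equal pieces and sum this inequality over them. The terms involving $u_i$ telescope to at most $\ell/(2J\rho)$. Letting $J\to\infty$ completes the proof. □

**Proof of Theorem 2.** Put $t=2\kappa/K$ and $\rho=r-2t>0$. Let $U,V$ be independent samples from the given measure. The map $u(z)=Eg(z+tV)$ is Lipschitz, and hence continuous. Take $z^\star,S,Z,h$ as in Lemma 2, with $(S,Z)$ independent of $(U,V)$. Define $\mu(x)$ as the law of
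$$\epsilon=z^\star(x+tU,S,Z)+(tV-x).$$
Then $\|\epsilon\|\le\rho+t\|U+V\|\le r$.

The measure $\mu(x)$ is obtained from the law of $(x+tU,\,tV-x)$ by a Markov kernel that does not depend on $x$. The two components of this pair are independent, and the law of each is $\kappa/t$-Lipschitz in $x$. Markov kernels do not increase total variation, so $\operatorname{Lip}(\mu)\le2\kappa/t=K$.

Finally, averaging over $V$ gives
$$g^\mu(x)=E\,u(z^\star(x+tU,S,Z))=E\,h(x+tU).$$
Lemma 2 now gives the stated bound. □

**Proof of Proposition 1.** Let $\gamma>0$ and $\|a\|=r+\gamma$. The sets $a+X$ and $-a+X$ are disjoint, so we may take $g_1=1$ on the first and $g_1=0$ on the second. Every scheme then has $\operatorname{Lip}(g_1^\mu)\ge1/(2r+2\gamma)$.

For $\ell_\infty$, choose distinct $a_1,\dots,a_n\in\{\pm(r+\gamma)\}^d$. The cubes $a_i+X$ are disjoint, so we may take $g_i=1$ on $a_i+X$. Every scheme has $g_i^\mu(a_i)=1$ for all $i$, and $g_i^\mu(0)\le1/n$ for some $i$. For that $i$, we obtain $\operatorname{Lip}(g_i^\mu)\ge(1-1/n)/(r+\gamma)$. Let $\gamma\to0$ in both cases. □

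## B. Supplementary Materials for Section 4 (Lower Bounds)

We use three standard results. The first two concern the uniform measure on $S^{N-1}$ and a $1$-Lipschitz function $f$ (Bakry et al., 2014).

- **Poincaré inequality.** $\operatorname{Var}f\le1/(N-1)$.
- **Gradient bound.** The heat semigroup satisfies $|\nabla e^{t\Delta}f|\le e^{-(N-2)t}$.
- **Matrix deviation inequality** (Vershynin, 2018, Theorem 9.1.1). Let $A$ be a $p\times q$ matrix and $Z$ a vector in $\mathbb R^q$, both with independent standard normal entries. For every bounded $\mathcal S\subset\mathbb R^q$,
$$E\sup_{z\in\mathcal S}\big||Az|-\sqrt p\,|z|\big|\le c\,E\sup_{z\in\mathcal S}|\langle Z,z\rangle|.$$

**Proof of Lemma 3.** Fix $\gamma>0$. By the Arzelà–Ascoli theorem, there are a finite Borel partition $(X_j)$ of $X$ and $1$-Lipschitz functions $f_j$ such that $\sup_a|f(a,\epsilon)-f_j(a)|\le\gamma$ for $\epsilon\in X_j$. Put $\phi_j(a)=\nu(a)(X_j)$. Then
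$$Ef(a,\epsilon)-Ef(a',\epsilon)\le2\gamma+\sum_j\operatorname{Cov}(f_j,\phi_j).$$
Each $\phi_j$ is Lipschitz. Integration by parts and the gradient bound give
$$\operatorname{Cov}(f_j,\phi_j)=\int_0^\infty E\langle\nabla e^{t\Delta}f_j,\nabla\phi_j\rangle\,dt\le\frac{E|\nabla\phi_j|}{N-2}.$$

At almost every point, all the $\phi_j$ are differentiable. At such a point, the Lipschitz condition on $\nu$ gives $\sum_j|\langle\nabla\phi_j,v\rangle|\le L|v|$ for every tangent vector $v$. Averaging over a standard Gaussian tangent vector yields
$$\sum_j|\nabla\phi_j|\le L\sqrt{\pi(N-1)/2}.$$
For $N\ge5$ we have $\sqrt{\pi(N-1)/2}/(N-2)\le2/\sqrt N$. Let $\gamma\to0$. □

**Proof of Lemma 4.** Condition (3) implies
$$k\le N\le2\delta^2d,\qquad\frac1{\sqrt N}\le\frac1{\delta\sqrt{km}}\le\frac{\delta^2}{\sqrt m}.\tag{8}$$
Let $A$ be a $D\times Nk$ standard Gaussian matrix. Apply the matrix deviation inequality to $A$ and the set $\{a\otimes v:|a|=|v|=1\}$. The expectation on its right side is the expected operator norm of an $N\times k$ Gaussian matrix, which is at most $\sqrt N+\sqrt k\le2\sqrt N$. Apply the inequality also to $A^\top$ and $S^{D-1}$. By Markov's inequality, some realization of $A$ satisfies both
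$$\sup_{|a|=|v|=1}\big||A(a\otimes v)|-\sqrt D\big|\le c\sqrt N,\qquad\|A\|_{\mathrm{op}}\le\sqrt{Nk}+c\sqrt D.$$

Define $T(a)v=\lambda A(a\otimes v)$, where $\lambda=(\sqrt D+c\sqrt N)^{-1}$. Since $\sqrt{N/D}=O(\delta)$, this map satisfies (4).

Let $W$ be $A^\top w$ arranged as an $N\times k$ matrix. Then $T(a')^\top w=\lambda W^\top a'$, and $E|W^\top a'|^2=|A^\top w|^2/N$. Consequently,
$$E|T(a')^\top w|\le\left(\sqrt{k/D}+c/\sqrt N\right)|w|.$$
Together with (8), this proves (5). □

**Proof of Proposition 2.** *Step 1: the construction.* Put $\rho=\sqrt{md}/\delta$. Let $\beta\in[1,2]$, with its value to be fixed in Step 3. For $a\in S^{N-1}$ and $\theta\in B_k(Q\sqrt k)$, define
$$x(a,\theta)=\big(\rho a,\ \beta T(a)\theta\big)\in\mathbb R^N\times\mathbb R^D.$$
By (3), $|\theta|\le\delta m\sqrt k=\delta^2\rho$. By (4), the map $x(a,\theta)$ is therefore $2\rho$-Lipschitz in $a$ and $\beta$-Lipschitz in $\theta$. Also $|x(a,\theta)|\le2\rho\le\delta^{-4}m\sqrt d$, so these points lie in the domain of every $\delta^{-4}m$-admissible scheme.

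Let $V$ be uniform on $B_k(\delta\sqrt k)$ and independent of everything else. Define
$$G(y,z)=\beta^{-1}T(y/\rho)^+z,\qquad g(y,z)=E\,\tilde g\big(G(y,z)+V\big).$$

Write a noise vector in $B_d(\sqrt d)$ as $\epsilon=(\rho e,b)$, so that $|e|\le\delta/\sqrt m$ and $|b|\le\sqrt d$. By (4), the matrix $T(a+e)$ has full column rank. Since $T(a)=T(a+e)-T(e)$, we obtain
$$G(x(a,\theta)+\epsilon)=\theta+\xi_\theta,\qquad\xi_\theta:=T(a+e)^+\big(\beta^{-1}b-T(e)\theta\big).\tag{9}$$

Now fix a $\delta^{-4}m$-admissible $\mu$. Let $P_\theta$ be the law of $(a,\epsilon)$ when $a$ is uniform and $\epsilon\sim\mu(x(a,\theta))$.

*Step 2: decoding contracts functions of the noise.* Fix $\theta$, and let $w=w(\epsilon)\in\mathbb R^D$ be any Borel function of $\epsilon$ with $|w|\le1$. We claim that
$$\sqrt m\,|T(a+e)^+w|\le1+O(\delta)+Y,\qquad\text{where }Y\ge0\text{ and }E_{P_\theta}Y=O(\delta^2).\tag{10}$$

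To see this, set
$$f(a,\epsilon)=\max\left\{0,\ |T(a)^\top w(\epsilon)|-\frac{1+c_1\delta}{\sqrt m}\right\}.$$
By (4), both $|T(a)^\top w|$ and $f$ are $1$-Lipschitz in $a$. For every fixed $\epsilon$, inequality (5), the Poincaré inequality, and (8) give
$$E_{a'}f(a',\epsilon)\le(N-1)^{-1/2}=O(\delta^2/\sqrt m).$$
The map $a\mapsto\mu(x(a,\theta))$ is Lipschitz with constant $L=2\rho\delta^4/m=2\delta^3\sqrt{d/m}$. Thus $2L/\sqrt N\le4\delta^2/\sqrt m$, and Lemma 3 gives $E_{P_\theta}f=O(\delta^2/\sqrt m)$.

The smallest singular value of $T(a+e)$ is at least $1-O(\delta)$. Using $A^+=(A^\top A)^{-1}A^\top$ and $|T(e)^\top w|\le\delta/\sqrt m$, we find
$$|T(a+e)^+w|\le(1+O(\delta))\left(|T(a)^\top w|+\delta/\sqrt m\right).$$
This proves (10) with $Y=2\sqrt m\,f$. The constants do not depend on $\beta\in[1,2]$.

*Step 3: the decoded noise is small.* For fixed $\theta$, the vector $\beta^{-1}b-T(e)\theta$ depends only on $\epsilon$ and has norm at most $(\beta^{-1}+\delta^2)\sqrt d$. Apply (10) to this vector divided by that bound. Markov's inequality gives $Y\le\delta$ with probability $1-O(\delta)$. On that event,
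$$|\xi_\theta+V|\le(\beta^{-1}+c_2\delta)\sqrt k$$
for an absolute constant $c_2$. We now fix $\beta=(1-c_2\delta)^{-1}$, which does not depend on $\mu$ and is at most $2$ when $\delta_0$ is small. Let $\nu(\theta)$ be the law of $\xi_\theta+V$ under $P_\theta$. We have shown that
$$\nu(\theta)\big(B_k(\sqrt k)\big)\ge1-O(\delta).\tag{11}$$

*Step 4: the decoded noise varies slowly.* By Lemma 1, translating the law of $V$ by $v$ moves it by at most $|v|/\delta$. Compare both $\nu(\theta)$ and $\nu(\theta')$ with the law of $\xi_{\theta'}+V$ under $P_\theta$. This gives
$$\|\nu(\theta)-\nu(\theta')\|_{\mathrm{TV}}\le\delta^{-1}E_{P_\theta}|\xi_\theta-\xi_{\theta'}|+\|P_\theta-P_{\theta'}\|_{\mathrm{TV}}.$$
The second term is at most $\beta\delta^4|\theta-\theta'|/m$. For the first, note that
$$\xi_\theta-\xi_{\theta'}=T(a+e)^+T(e)(\theta'-\theta).$$
The vector $T(e)(\theta'-\theta)$ depends only on $\epsilon$ and has norm at most $\delta|\theta-\theta'|/\sqrt m$. A second use of (10) yields $E_{P_\theta}|\xi_\theta-\xi_{\theta'}|\le2\delta|\theta-\theta'|/m$. Hence $\operatorname{Lip}(\nu)\le4/m\le1/Q$.

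*Step 5: conclusion.* Let $\tilde\mu(\theta)$ be the image of $\nu(\theta)$ under the nearest-point projection onto $B_k(\sqrt k)$. By Step 4, $\tilde\mu$ is $Q$-admissible. By (9) and (11),
$$\left|E_a\,g^\mu(x(a,\theta))-\tilde g^{\tilde\mu}(\theta)\right|=O(\delta)\qquad\text{for all }\theta\in B_k(Q\sqrt k).$$
If $|\theta-\theta'|\le s$, then $|x(a,\theta)-x(a,\theta')|\le\beta s$ for every $a$. Therefore
$$\tilde g^{\tilde\mu}(\theta)-\tilde g^{\tilde\mu}(\theta')\le\omega(g^\mu,\beta s)+O(\delta).$$
Since $\beta=1+O(\delta)$, the proposition follows. □

**Proof of Lemma 5.** Let $(u_j)$ be a maximal $\delta^4$-separated subset of $S^{k-1}$, and put $z_j=5\delta^{-7}u_j$. These centers are at least $5\sqrt k$ apart, so the balls $z_j+B_k(2\sqrt k)$ are disjoint. On the $j$th ball, set $g(z)=\mathbf 1\{\langle u_j,z-z_j\rangle\ge0\}$. Set $g=0$ elsewhere.

Both $\Psi(2\delta)$ and $1-\Psi(2/\delta)$ are $O(\delta)$. Since $\omega$ is nonnegative and nondecreasing, it suffices to consider $s=2t$ with $\delta\le t\le1/\delta$. The points $x_j^\pm=z_j\pm tu_j$ have norm at most $6\delta^{-7}$. They lie in the domain of $\mu$ and satisfy $\|\mu(x_j^\pm)-\mu(0)\|_{\mathrm{TV}}\le6\delta$. Thus, for every $j$,
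$$\omega(g^\mu,2t)\ge g^\mu(x_j^+)-g^\mu(x_j^-)\ge\mu(0)\{\epsilon:|\langle u_j,\epsilon\rangle|<t\}-O(\delta).$$

Draw $v$ uniformly from $S^{k-1}$ and choose $u_j$ nearest to it. By maximality, $|\langle u_j-v,\epsilon\rangle|\le\delta^4\sqrt k=\delta$ for all $\epsilon\in B_k(\sqrt k)$. Averaging over $v$ and using rotation invariance gives
$$\omega(g^\mu,2t)\ge\Pr\big(\sqrt k\,|v_1|<t-\delta\big)-O(\delta).$$
Write $v=Z/|Z|$ with $Z$ standard Gaussian. Chebyshev's inequality gives $\Pr(|Z|<(1-\delta)\sqrt k)\le2/(k\delta^2)=O(\delta)$. The probability in the last display is therefore at least $\Psi(2(1-\delta)(t-\delta))-O(\delta)$. By (1) and the Lipschitz continuity of $\Psi$, this is at least $\Psi(2t)-O(\delta)$. □

**Proof of Theorem 3.** Let $P=\lceil\log^2d\rceil$ and $\delta=1/P$. Define
$$Q_j=P^{8+5j},\qquad d_0=P^6,\qquad d_{j+1}=PQ_jd_j.$$
By induction, $d_j\ge P^{j^2}$. For large $d$, there is $J\ge0$ with $d_{J+1}\le d<d_{J+2}$, and then
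$$J+1\le\sqrt{\log d/\log P}.$$

Start with the classifier of Lemma 5 in dimension $d_0$. For $j=0,\dots,J-1$, apply Proposition 2 from dimension $d_j$ to dimension $d_{j+1}$, with $Q=Q_j$. Condition (3) holds, and the new admissibility parameter is $P^5Q_j=Q_{j+1}$. Apply the proposition once more, from $d_J$ to $d$. In this step $PQ_J\le m<P^2Q_JQ_{J+1}$, so (3) holds again. The final parameter satisfies
$$Q^\star=P^4m\le P^{27(J+1)}\le\exp\left(27\sqrt{\log d\,\log P}\right).$$
We obtain a Borel $g_0:\mathbb R^d\to[0,1]$ such that every $Q^\star$-admissible $\nu$ satisfies
$$\omega(g_0^\nu,s)\ge\Psi\big((1+c\delta)^{-J-1}s\big)-O((J+1)\delta)\ge\Psi(s)-O(\log^{-3/2}d),\tag{12}$$
where the second inequality uses (1).

By rescaling, we may assume $(1+\delta)r=\sqrt d$, so that $\sigma=1/(1+\delta)$. Let $\chi$ be a smooth symmetric probability density supported in $B_d(\delta r)$, and set $g=g_0*\chi$. This function is smooth and Lipschitz.

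Given a scheme $\mu$ with $\operatorname{Lip}(\mu)\le K_d/r$, put $\nu(x)=\mu(x)*\chi$. Then $g^\mu=g_0^\nu$, and each $\nu(x)$ is supported in $B_d(\sqrt d)$. For $c_0$ sufficiently large, $\operatorname{Lip}(\nu)\le K_d/r\le1/Q^\star$. Thus (12) applies to the restriction of $\nu$ to $B_d(Q^\star\sqrt d)$. Evaluating it at $s\sigma$ and using (1) proves the theorem for large $d$. □

## C. Supplementary Materials for Sections 2.2 and 5 (Main Theorem and Consequences)

**Proof of Theorem 1.** (a) The upper bound follows from Lemma 1. For the lower bound, apply Theorem 3 with $s=(\log d)^{-1/3}$. Since $\Psi(s)=s/\sqrt{2\pi}+O(s^3)$, every $\mu\in\mathcal F_K$ satisfies
$$\operatorname{Lip}(g^\mu)\ge\frac{\omega(g^\mu,s\sigma)}{s\sigma}\ge\left(1-O(\log^{-2/3}d)\right)\frac1r\sqrt{\frac d{2\pi}}.\tag{13}$$

(b) Normalize $r=\sqrt d$. Fix an absolute $\delta\le\min\{\delta_0,1/2\}$ for which $c\delta\le1/2$ in Proposition 2. Put $k=\lceil\delta^{-6}(1+Kd)\rceil$. It suffices to bound $r\Lambda(K)$ below by a constant multiple of $\sqrt{d/k}$. If $d/k<\delta^{-2}$, Proposition 1 does this.

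Otherwise, (3) holds with $Q=1/\delta$. Apply Proposition 2 to $\tilde g(\theta)=\mathbf 1\{\theta_1\ge0\}$. The two points on the first axis with $\theta_1=\pm2\sqrt k$ show that $\omega(\tilde g^{\tilde\mu},4\sqrt k)=1$ for every $Q$-admissible $\tilde\mu$. Since $K\le\delta^4k/d$, every $\mu\in\mathcal F_K$ restricts to a $\delta^{-4}m$-admissible map. Hence $\omega(g^\mu,6\sqrt k)\ge1/2$, and $r\Lambda(K)\ge\sqrt{d/k}/12$.

(c) Combine Lemma 1, Theorem 2, and Proposition 1. □

**Proof of Corollary 1.** The upper bound follows from Lemma 1 and Theorem 2.

For the lower bound, let $\bar r=rd^{1/2-1/p}$, so that $X\subseteq B_d(\bar r)$. Take $g$ from Theorem 3 for the radius $\bar r$, and put $\bar K=K_d/\bar r$ and $\bar C=\sqrt d/(3\bar r)$. The set of all maps $\mu:\mathbb R^d\to\mathcal P(B_d(\bar r))$ is convex, and it is compact in the product of the weak topologies. For each pair $x\ne x'$, consider the two functionals
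$$\mu\mapsto\frac{\|\mu(x)-\mu(x')\|_{\mathrm{TV}}}{\bar K|x-x'|},\qquad\mu\mapsto\frac{|g^\mu(x)-g^\mu(x')|}{\bar C|x-x'|}.$$
Both are convex and lower semicontinuous, the second because $g$ is continuous. By (13), no $\mu$ makes all these functionals at most $1$. By compactness, the same is true of finitely many of them, say $F_1,\dots,F_J$.

Separate the convex set $\{y\in\mathbb R^J:\text{some }\mu\text{ has }F_j(\mu)\le y_j\text{ for all }j\}$ from $(-\infty,1)^J$. This gives a probability vector $\lambda$ such that
$$\sum_j\lambda_jF_j(\mu)\ge1\qquad\text{for every }\mu.\tag{14}$$

Let $v_j$ be the Euclidean unit vector along the pair defining $F_j$, and let $M$ be the mean of $\|\cdot\|_p$ on $S^{d-1}$. Averaging over the orthogonal group gives an orthogonal matrix $U$ with $\sum_j\lambda_j\|Uv_j\|_p\le M$. Set $g_U=g\circ U^{-1}$.

Suppose that a scheme $\nu$ with noise in $X$ satisfies $\operatorname{Lip}(\nu)\le\bar K/(2M)$ and $\operatorname{Lip}(g_U^\nu)\le\bar C/(2M)$ in the $\ell_p$-norm. Let $\mu(x)$ be the image of $\nu(Ux)$ under $U^{-1}$. Then $g^\mu(x)=g_U^\nu(Ux)$, so $F_j(\mu)\le\|Uv_j\|_p/(2M)$ for every $j$. This contradicts (14). We conclude that $\Lambda(K)\ge\bar C/(2M)$ whenever $K\le\bar K/(2M)$.

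Finally, let $q=\min\{p,\log d\}$. For a standard Gaussian vector $Z$,
$$M\,E|Z|=E\|Z\|_p\le E\|Z\|_q\le\sqrt q\,d^{1/q}=O(\sqrt q\,d^{1/p}).$$
Thus $M\bar r=O(r\sqrt q)$. For large $d$, this gives $\bar K/(2M)\ge K_d/(r\log d)$ and $\bar C/(2M)\ge c\sqrt{d/q}/r$. □

**Proof of Corollary 2.** The first claim is Theorem 2 with $K$ sufficiently large. For the second, let $\mu\in\hat{\mathcal F}$. Integrating the bound on $\nabla_x\phi_x$ along a segment and over $X$ gives $\operatorname{Lip}(\mu)\le C$. Membership in $\mathcal F'$ gives $\operatorname{Lip}(g^\mu)\le C$. If $Cr\le K_d=o(\sqrt d)$, these two bounds contradict (13) for large $d$. □
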